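\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cD}{\mathcal{D}}

\title{On the price of minimum rank\\ for sparse universal least-squares solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an $m\times n$ matrix of rank $r$, extreme solutions of the linear program for a minimum 1-norm \emph{minimum-rank} universal least-squares solver are known to have at most $r^2+(m-r)n$ nonzeros. Machado, Fampa and Lee suggested that this bound can be improved. We prove that the best possible bound is $r^2+(m-r)\min\{n,r^2\}$. So there is no improvement for $n\le r^2$, which covers all of their experiments.

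The bound is also typical. For a product of Gaussian $m\times r$ and $r\times n$ matrices, with $m,n\ge(1+\delta)r$ and $n=O(r)$, the minimizer attains it exactly, with probability tending to one. In the same model, for sparsity budgets that allow at least $(1+\delta)r$ nonzero rows, discarding arbitrary columns of the matrix is asymptotically optimal, and we give an explicit lower bound on the resulting increase in 1-norm. Finally, the worst-case factor by which minimum rank increases the minimum 1-norm is exactly the maximal relative projection constant $\lambda(r,\min\{m,n\})$.
\end{abstract}

\noindent\textbf{Keywords:} least squares, universal solver, reflexive generalized inverse, sparsity bound, random matrix, projection constant

\section{Introduction}

Let $A\in\R^{m\times n}$ have rank $r\ge1$. A matrix $H\in\R^{n\times m}$ is a \emph{universal least-squares solver} for $A$ if, for every $b$, the vector $Hb$ minimizes $\|A\theta-b\|_2$. The cost of applying $H$ is governed by its number of nonzeros $\|H\|_0$, and the usual way of seeking a sparse $H$ is to minimize its entrywise 1-norm $\|H\|_1$. Three of the Moore--Penrose properties are relevant:
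\[
\text{(P1)}\ \ AHA=A,\qquad \text{(P2)}\ \ HAH=H,\qquad \text{(P3)}\ \ (AH)^\top=AH.
\]

\begin{theorem}[see \cite{BG}]\label{thm:known}
$H$ is a universal least-squares solver if and only if it satisfies {\rm P1+P3}, or equivalently $AH=AA^\dagger$. Such an $H$ has rank at least $r$, with equality if and only if it satisfies {\rm P2}.
\end{theorem}

We study the problem
\begin{equation}\label{P}\tag{$P^1_{123}$}
z_{123}(A):=\min\{\|H\|_1:\text{P1+P2+P3}\},
\end{equation}
and we write $z_{13}(A)$ for the minimum without P2. Under P1+P3, property P2 is the linear equation $HAA^\dagger=H$. So the substitution $H=H^+-H^-$, with $H^+,H^-\ge0$, turns \ref{P} into a linear program (LP). An \emph{extreme solution} is an $H$ that comes from an extreme point of this LP. We let
\[
\beta(k):=r^2+(m-r)k .
\]

\begin{theorem}[{\cite[Prop.~3.1]{XFLP}}]\label{thm:old}
Every extreme solution of \ref{P} has at most $mr+(m-r)(n-r)=\beta(n)$ nonzeros.
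\end{theorem}

Without P2, the corresponding bound is only $mr=\beta(r)$. Machado, Fampa and Lee \cite{MFL} developed fast splitting algorithms for both problems. They observed that minimum rank costs much in sparsity and little in 1-norm. Their LP solutions had about $0.85\,\beta(n)$ nonzeros, and in \cite[\S5]{MFL} they took this as evidence that Theorem~\ref{thm:old} can be improved. We determine how far it can be improved, and what sparser solvers must cost.

\medskip
\noindent\textbf{Literature Overview.}
The closest earlier result is \cite[Rem.~3.2]{XFLP}: Theorem~\ref{thm:old} is sharp for $n=r^2$, $r\ge2$, so that a general bound for larger $n$ cannot be below $\beta(r^2)$. We know of no matching upper bound, and of no sharpness result for general $r<n<r^2$ with $m>r$. For $m=r$, where P2 is automatic, \cite{DG} proved that the minimizer is generically unique and is a sparsest solution. \cite{PFLX1} gave compact formulations of \ref{P}, and \cite{PFLX2} gave ADMM algorithms, including heuristics that limit the number of nonzero rows. Recently, \cite{FL} gave worst-case guarantees for choosing the nonzero rows by local search.

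We borrow two ideas from elsewhere. The leave-one-out test in \S\ref{sec:finish} is of the kind used to show that every sample point is a support vector \cite{HMX,ASH}. The dual weights in \S\ref{sec:norm} are a standard tool for minimal projections \cite{CM}.

\medskip
\noindent\textbf{Organization and Contributions.}
In \S\ref{sec:worst}, we prove that the sharp form of Theorem~\ref{thm:old} is $\beta(\min\{n,r^2\})$, for every $m,n\ge r$, and that it is attained by a unique minimizer. So the improvement anticipated in \cite{MFL} exists exactly when $n>r^2$ and $m>r$.

In \S\ref{sec:random}, we take $A$ to be a product of two Gaussian matrices, with $m,n\ge(1+\delta)r$ and $n\le r/\delta$ for a fixed $\delta>0$. With probability tending to one as $r\to\infty$:
\begin{itemize}
\item The minimizer has exactly $\beta(n)$ nonzeros. Thus 1-norm minimization selects a \emph{densest} extreme solution, although solutions with $mr$ nonzeros exist.
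\item For a budget of $\beta(k)$ nonzeros, with $(1+\delta)r\le k\le n$, solving \ref{P} on \emph{any} $k$ columns of $A$ is optimal to within a factor $1+o(1)$.
\item Meeting that budget multiplies the 1-norm by at least $1+\frac r4(\frac1k-\frac1n)-o(1)$.
\end{itemize}
The objective is nonsmooth, and we have no formula for its optimal value. Instead, we prove concentration strong enough to cover all column subsets at once, and we compare $k$ columns with $k-1$ columns through an exact identity.

In \S\ref{sec:norm}, we determine the supremum of $z_{123}(A)/z_{13}(A)$ for every $(m,n,r)$, as a classical constant of Banach-space theory. In \S\ref{sec:outlook}, we indicate what remains open.

\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and spectral norms, $\e_i$ for a standard unit vector, $\e$ for an all-ones vector, and $J$ for an all-ones matrix. For a matrix $C$ with columns $c_i$, the submatrix $C_S$ has the columns indexed by $S$, and $C_{-i}$ omits column $i$.

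\section{The sharp sparsity bound for universal minimum-rank solvers}\label{sec:worst}

We use a form of the parametrization in \cite{PFLX1}. Write $A=BC$, with $B\in\R^{m\times r}$ and $C\in\R^{r\times n}$, and let $P:=B^\dagger\in\R^{r\times m}$. Every pair $(P,C)$ of rank-$r$ matrices arises in this way. We have $AA^\dagger=BP$ and $PB=I_r$. So Theorem~\ref{thm:known} gives
\begin{equation}\label{eq:param}
\text{P1+P3}\iff CH=P,\qquad\quad
\text{P1+P2+P3}\iff H=GP\ \text{ for some $G$ with }\ CG=I_r .
\end{equation}
(For the second equivalence, P2 reads $H=HBP$, and we take $G:=HB$.)

Let $g_i^\top$ be row $i$ of $G$. Define the norm $\nu(g):=\|P^\top g\|_1$ on $\R^r$, and let $\nu^*$ be its dual norm. By duality, $z_{123}(A)$ is equal to
\begin{equation}\label{eq:pd}
z(C):=\min\Big\{\sum_i\nu(g_i):\sum_ic_ig_i^\top=I_r\Big\}=\max\{\tr\Lambda:\Lambda\in\cD(C)\},
\end{equation}
where $\cD(C):=\{\Lambda\in\R^{r\times r}:\nu^*(\Lambda c_i)\le1\text{ for all }i\}$.

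For a feasible $H=GP$, let $Z_i:=\{j:H_{ij}=0\}$. With this zero pattern we associate the subspaces $L_i:=\{y\in\R^r:(P^\top y)_j=0\text{ for all }j\in Z_i\}$ and the linear map
\[
\Phi:L_1\times\dots\times L_n\to\R^{r\times r},\qquad \Phi(y_1,\dots,y_n):=\sum_ic_iy_i^\top .
\]
Note that $g_i\in L_i$, so $I_r$ is in the image of $\Phi$. For a zero row, $L_i=\{0\}$.

\begin{lemma}\label{lem:upper}
If an extreme solution $H$ has $k$ nonzero rows, then $k\le r^2$ and $\|H\|_0\le\beta(k)$.
\end{lemma}

\begin{proof}
Suppose that the rows of a matrix $Y\ne0$ form an element of the kernel of $\Phi$. Then $YP\neq0$ vanishes wherever $H$ does, and $H\pm\epsilon YP$ is feasible. For small $\epsilon$, these perturbations can be absorbed by the positive entries of $H^+$ and $H^-$, which contradicts extremality. So $\Phi$ is injective, and $\sum_i\dim L_i\le r^2$.

For a nonzero row, $\dim L_i\ge1$, which gives $k\le r^2$. Also $\dim L_i\ge r-|Z_i|$, so the row has at most $m-r+\dim L_i$ nonzeros. Summing over the nonzero rows gives $\|H\|_0\le\beta(k)$.
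\end{proof}

For generic data, the reverse inequality holds for all feasible solutions. Consequently, having zero rows is the only way to get below $\beta(n)$.

\begin{lemma}\label{lem:generic}
For Lebesgue-almost every $(P,C)$, the following hold.
\begin{enumerate}
\item[(i)] Every feasible $H$ with $k$ nonzero rows has $\|H\|_0\ge\beta(k)$.
\item[(ii)] Both problems in \eqref{eq:pd} have unique optimal solutions.
\end{enumerate}
In particular, the minimizer has exactly $\beta(k)$ nonzeros, where $k$ is its number of nonzero rows.
\end{lemma}

\begin{proof}
Fix a $P$ for which every $r$ columns are independent, and fix a zero pattern. Let $\mathcal W(C)$ be the image of $\Phi$. Call $C$ \emph{bad} if $\mathcal W(C)$ is a proper subspace of $\R^{r\times r}$ that contains $I_r$. For invertible $T$, we have $\mathcal W(TC)=T\,\mathcal W(C)$. So $TC$ is bad only if $\mathcal W(C)$ is proper and contains $T^{-1}$. For each $C$, this is a null set of matrices $T$. By Fubini's theorem, there is an invertible $T$ such that $TC$ is bad only for a null set of $C$. Hence the bad matrices form a null set.

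There are finitely many zero patterns. So, for almost every $C$, the map $\Phi$ of every feasible $H$ is onto, and $\sum_i\dim L_i\ge r^2$. By the choice of $P$, a nonzero row has $\dim L_i=r-|Z_i|$, and so it has exactly $m-r+\dim L_i$ nonzeros. This proves (i).

Next, fix an optimal $G$, and let $\Lambda$ be any dual optimum. The nonnegative function $y\mapsto\nu(y)-y^\top\Lambda c_i$ vanishes at $g_i$, and the restriction of $\nu$ to $L_i$ is linear near $g_i$. So $G$ determines $y^\top\Lambda c_i=\tr(\Lambda c_iy^\top)$ for all $y\in L_i$. Because $\Phi$ is onto, $G$ determines $\Lambda$.

Finally, fix any $(P,C)$ of full rank. For positive vectors $d$ and $t$, the problem with data $(P\Diag(d),\,C\Diag(t)^{-1})$ amounts to minimizing $\sum_{ij}t_id_j|H_{ij}|$ over the feasible set for $(P,C)$. If its minimizer is not unique, then two distinct extreme solutions $H,H'$ are optimal. No entry has opposite signs in $H$ and $H'$, as otherwise their midpoint would be better. So $(t,d)$ is a zero of the nonzero polynomial $\sum_{ij}t_id_j(|H_{ij}|-|H'_{ij}|)$. There are finitely many of these polynomials, so the minimizer is unique for almost every $(t,d)$. Fubini's theorem, used as before, completes (ii).

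A unique minimizer is extreme, so the last assertion follows from (i) and Lemma~\ref{lem:upper}.
\end{proof}

\begin{theorem}\label{thm:worst}
Let $m,n\ge r\ge1$. Every extreme solution of \ref{P} has at most
\[
r^2+(m-r)\min\{n,r^2\}
\]
nonzeros. There is an $m\times n$ matrix of rank $r$ for which \ref{P} has a unique minimizer, with exactly this many nonzeros.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. Appending zero columns to $A$ only appends zero rows to a minimizer, so for the example we may assume that $n\le r^2$.

Index the columns by $n$ pairs $(j,l)\in\{1,\dots,r\}^2$, including all pairs $(j,j)$. Take $P_0:=[\,I_r\ \ J\,]$, so that $\nu(g)=\|g\|_1+(m-r)|\e^\top g|$. Define
\[
u_{jj}:=\e_j+(m-r)\e,\qquad u_{jl}:=u_{jj}+\tfrac12\e_l\quad(l\ne j).
\]
Then $u_{jl}^\top g\le\nu(g)$, with equality exactly when $g$ is a nonnegative multiple of $\e_j$. For fixed $j$, the vectors $u_{jl}$ are linearly independent, so the $n$ matrices $u_{jl}\e_j^\top$ are linearly independent.

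Let $w_{jj}:=1$, let $w_{jl}:=\epsilon>0$ for $l\neq j$, and let $M:=\sum w_{jl}u_{jl}\e_j^\top$. As $\epsilon\to0$, $M$ tends to $I_r+(m-r)J$, so we can fix $\epsilon$ with $M$ invertible. Let $C_0$ have the columns $M^{-1}u_{jl}$. Feasibility in \eqref{eq:pd} now reads $\sum u_{jl}g_{jl}^\top=M$. Taking traces gives $\sum\nu(g_{jl})\ge\tr M$, with equality exactly when each $g_{jl}$ is a nonnegative multiple of $\e_j$. By linear independence, the unique minimizer $G_0$ has $g_{jl}=w_{jl}\e_j$. It has no zero row.

This property persists under perturbation. Let $(P_t,C_t)\to(P_0,C_0)$, with minimizers $G_t$. The matrices $G_0(C_tG_0)^{-1}$ are feasible for $C_t$ and tend to $G_0$. So the $G_t$ are bounded, and each of their limit points is optimal for $(P_0,C_0)$. Hence $G_t\to G_0$. Thus, in a neighborhood of $(P_0,C_0)$, no minimizer has a zero row. By Lemma~\ref{lem:generic}, almost every pair in this neighborhood has a unique minimizer, with $\beta(n)$ nonzeros.
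\end{proof}

\section{Sparse universal minimum-rank solvers for random matrices}\label{sec:random}

For a set $S$ of columns of $A$ having rank $r$, let $H_S$ be a minimizer of \ref{P} for $A_S$, padded with zero rows. By \eqref{eq:param}, $H_S$ is feasible for $A$, and $\|H_S\|_1=z(C_S)$. For $0<q<1$, let
\[
\phi(q):=\frac{2}{1+\sqrt{1-q}},\qquad\text{so that}\qquad
\phi'(q)=\frac1{\sqrt{1-q}\,(1+\sqrt{1-q})^2}\ge\frac14 .
\]

\begin{theorem}\label{thm:random}
Fix $\delta,\epsilon\in(0,1/2]$. Let $m\ge(1+\delta)r$ and $(1+\delta)r\le n\le r/\delta$. Let $A=BC$, where all entries of $B\in\R^{m\times r}$ and $C\in\R^{r\times n}$ are independent standard normal. With probability tending to one as $r\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] \ref{P} has a unique minimizer. It has no zero row, and it has exactly $mr+(m-r)(n-r)$ nonzeros.
\item[(ii)] For every integer $k$ with $(1+\delta)r\le k\le n$ and every set $S$ of $k$ columns, we have $\|H_S\|_0\le\beta(k)$, and every feasible $H$ with $\|H\|_0\le\beta(k)$ has $\|H\|_1\ge(1-\epsilon)\|H_S\|_1$.
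\item[(iii)] For the same values of $k$, every feasible $H$ with $\|H\|_0\le\beta(k)$ has
\[
\|H\|_1\ge(1-\epsilon)\exp\big(\phi(r/k)-\phi(r/n)\big)\,z_{123}(A).
\]
\end{enumerate}
\end{theorem}

For example, take the proportions $m=4r$ and $n=2r$ used in \cite{MFL}. Exactly $7r^2$ of the $8r^2$ entries of the minimizer are nonzero, and getting down to $5.5r^2$ nonzeros increases the 1-norm by more than $10\%$.

\subsection{Preliminaries}

We use the following standard facts; see \cite{AGM,Ver} for F1 and F3.
\begin{enumerate}
\item[F1.] (Kashin's theorem.) For each $\alpha<1$, there is a $\gamma>0$ such that, with probability tending to one as $m\to\infty$, all vectors $x$ of a uniformly random subspace of $\R^m$ of dimension at most $\alpha m$ satisfy $\|x\|_1\ge\gamma\sqrt m\|x\|_2$. Also, the singular values of a standard Gaussian $m\times r$ matrix are within $\sqrt r+u$ of $\sqrt m$, with probability at least $1-2e^{-u^2/2}$.
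\item[F2.] (\cite[Prop.~A.3]{HMT}.) For a standard Gaussian $r\times k$ matrix $\Gamma$, with $k\ge r\ge2$ and $p:=k-r+1$, we have $\Pr(\|\Gamma^\dagger\|_\op\ge t)\le(e\sqrt k/(pt))^{p}$.
\item[F3.] Let $x$ have independent $N(0,1/r)$ entries. An $L$-Lipschitz function of $x$ deviates from its mean by $u$ or more with probability at most $2e^{-ru^2/(2L^2)}$. The distance from $x$ to a set of probability at least $1/3$ is $u$ or more with probability at most $3e^{-ru^2/4}$.
\item[F4.] Let $Q$ be a uniformly random $r\times r$ orthogonal matrix, and let $h$ be $L$-Lipschitz for $\|\cdot\|_F$. Then $\Pr(|h(Q)-\E h(Q)|>L(1+u))\le2e^{-\gamma ru^2}$, for an absolute $\gamma>0$. (Apply \cite[Thm.~5.17]{Mec} to each of the two components of the group. A reflection maps one to the other and moves each matrix by distance $2$, so the two means differ by at most $2L$.)
\item[F5.] (\cite{And}.) If $x$ is centered Gaussian, $y$ is independent of $x$, and $\mathcal K$ is a closed symmetric convex set, then $\Pr(x+y\in\mathcal K)\le\Pr(x\in\mathcal K)$.
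\end{enumerate}

Theorem~\ref{thm:random} is unaffected by multiplying $B$ or $C$ by a positive scalar. The range of $P^\top$ is the range of $B$, which is uniformly random. By F1, with probability tending to one, the 1-norm is equivalent to a multiple of the 2-norm on this range, and $B$ has bounded condition number. So we can scale $B$ to get
\begin{equation}\label{eq:kappa}
\|g\|_2\le\nu(g)\le\kappa\|g\|_2,\qquad\text{and hence}\qquad \|y\|_2/\kappa\le\nu^*(y)\le\|y\|_2,
\end{equation}
where $\kappa$ depends only on $\delta$. We condition on such a $B$, and we scale $C$ to have $N(0,1/r)$ entries.

For $(1+\delta)r-1\le k\le2r/\delta$, let $C^k$ be an $r\times k$ matrix with independent $N(0,1/r)$ entries, and let $\bar z_k:=\E\,z(C^k)$. All asymptotic estimates below are uniform over these $k$ and over all norms satisfying \eqref{eq:kappa}.

For $C\in\R^{r\times k}$ of rank $r$, we also allow a general right-hand side $X\in\R^{r\times r}$:
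\[
\zeta_C(X):=\min\Big\{\sum_i\nu(g_i):CG=X\Big\}=\max\{\tr(\Lambda X):\Lambda\in\cD(C)\}.
\]
This is a norm in $X$. We have $z(C)=\zeta_C(I_r)$, and $\zeta_{TC}(X)=\zeta_C(T^{-1}X)$ for invertible $T$. Every $\Lambda\in\cD(C)$ has $\|\Lambda C\|_F\le\kappa\sqrt k$, and therefore
\begin{equation}\label{eq:frob}
\|\Lambda\|_F\le\kappa\sqrt k\,\|C^\dagger\|_\op .
\end{equation}
By F2, there is a constant $K_0$, depending only on $\delta$, with
\begin{equation}\label{eq:tail}
\Pr\big(\|(C^k)^\dagger\|_\op\ge t\big)\le(K_0/t)^{\delta r}\qquad\text{for all } t\ge K_0.
\end{equation}
It follows that the fourth moment of $z(C^k)/r$ is $O(1)$. In the other direction, a multiple of $I_r$ in the dual gives $z(C)\ge r/\max_i\|c_i\|_2$. So $\bar z_k\ge r/2$ for large $r$.

\subsection{Concentration of the optimal value}

There are exponentially many column subsets, so we need a failure probability that is smaller than every exponential.

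\begin{lemma}\label{lem:conc}
For fixed $a,\eta>0$ and all large $r$, we have $\Pr(|z(C^k)-\bar z_k|>\eta r)\le e^{-ar}$. Moreover, the variance of $z(C^k)$ is $o(r^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, there is a constant $t$ such that the set $\mathcal G$ of rank-$r$ matrices with $\|C^\dagger\|_\op\le t$ has probability at least $1-e^{-2ar}$. By \eqref{eq:frob}, for $C\in\mathcal G$ the set $\cD(C)$ lies in a Frobenius ball about $0$ of radius $R=O(\sqrt r)$.

With $Q$ as in F4, define for a bounded nonempty set $\cD$ of matrices
\[
h_\cD(Q):=\sup_{\Lambda\in\cD}\tr(\Lambda Q),\qquad w(\cD):=\E\,h_\cD(Q),
\]
and let $\omega(C):=w(\cD(C))$. If $\cD$ lies in the ball of radius $R$, then $h_\cD$ is $R$-Lipschitz, and $w(\cD)=O(r)$.

\smallskip\noindent
1. \emph{If $C,C'\in\mathcal G$ and $\|C-C'\|_F\le\log r$, then $|\omega(C)-\omega(C')|=o(r)$.}

Let $\Delta:=C'-C$ and $\ell:=\lceil r^{3/4}\rceil$. For $\Lambda\in\cD(C)$, the singular values of $\Lambda\Delta$ sum to at most $\|\Lambda\|_F\|\Delta\|_F\le R\log r$. So $\Lambda\Delta$ is within spectral distance $R\log r/\ell=o(1)$ of its best rank-$\ell$ approximation. That approximation is a product of an $r\times\ell$ and an $\ell\times k$ matrix, with entries at most $r$ in absolute value. Rounding these entries to multiples of $r^{-5}$ changes the product by $o(1)$ in spectral norm. Grouping the matrices $\Lambda$ by their rounded factors, we partition $\cD(C)$ into nonempty sets $\cD_1,\dots,\cD_N$ such that
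\[
\log N=O(r^{7/4}\log r),\qquad \|(\Lambda-\Lambda')\Delta\|_\op\le\rho=o(1)\quad\text{for }\Lambda,\Lambda'\in\cD_j .
\]
By F4 and a union bound,
\[
\omega(C)=\E\max_jh_{\cD_j}(Q)\le\max_jw(\cD_j)+O\Big(R+R\sqrt{\log(2N)/r}\Big)=\max_jw(\cD_j)+o(r).
\]
Now let $\cD'_j:=\{(\Lambda-\Lambda')/2:\Lambda,\Lambda'\in\cD_j\}$. Because $Q$ and $-Q$ have the same law, $w(\cD'_j)=w(\cD_j)$. Because $\cD(C)$ is convex and symmetric, $\cD'_j\subseteq\cD(C)$. Each $\Lambda\in\cD'_j$ also has $\|\Lambda\Delta\|_\op\le\rho$, so $\nu^*(\Lambda c'_i)\le1+\rho$ by \eqref{eq:kappa}. Thus $\cD'_j\subseteq(1+\rho)\cD(C')$, and $\omega(C)\le(1+\rho)\omega(C')+o(r)$. Exchanging $C$ and $C'$ proves the claim.

\smallskip\noindent
2. Let $\mu$ be a median of $\omega(C^k)$. The sets $\mathcal G\cap\{\omega\le\mu\}$ and $\mathcal G\cap\{\omega\ge\mu\}$ both have probability at least $1/3$; in particular, $\mu=O(r)$. By F3, except with probability $2e^{-2ar}$, the matrix $C^k$ lies in $\mathcal G$ and is at distance less than $\log r$ from both sets. In that event, Step 1 gives $\omega(C^k)=\mu+o(r)$.

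Take $Q$ independent of $C^k$. Then $Q^\top C^k$ has the law of $C^k$, and $z(Q^\top C^k)=h_{\cD(C^k)}(Q)$. Applying F4 with $u=\log r$, we conclude that $z(C^k)=\mu+o(r)$, except with probability $3e^{-2ar}$. The fourth-moment bound now gives $\E(z(C^k)-\mu)^2=o(r^2)$. Hence $\bar z_k=\mu+o(r)$, and both assertions follow.
\end{proof}

\subsection{The cost of deleting columns}

\begin{lemma}\label{lem:mono}
For $(1+\delta)r\le k\le k'\le2r/\delta$, we have
$\log(\bar z_k/\bar z_{k'})\ge\phi(r/k)-\phi(r/k')-o(1)$.
\end{lemma}

\begin{proof}
Let $k<j\le k'$. We compare both $\bar z_{j-1}$ and $\bar z_j$ with an intermediate quantity $\psi$. Put $C:=C^j$, $X:=(CC^\top)^{-1/2}$ and $V:=XC$. The columns of $V$ satisfy $\sum_iv_iv_i^\top=I_r$. Define
\[
s_i:=\sqrt{1-\|v_i\|_2^2},\qquad T_i:=(I_r-v_iv_i^\top)^{1/2}=I_r-\frac{v_iv_i^\top}{1+s_i},\qquad W_i:=T_i^{-1}V_{-i},
\]
and $s:=\sqrt{1-r/j}$. Almost surely $s_i>0$, and we have $\sum_is_i^2=js^2$.

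The law of $C$ is invariant under right multiplication by orthogonal matrices. So $V$ is a uniformly random matrix with orthonormal rows, independent of $X$. Rotating only the columns other than $i$ shows in the same way that $W_i$ is a uniformly random matrix with orthonormal rows, independent of $(X,v_i)$. Thus $X$, $v_i$ and $W_i$ are mutually independent. Let $\psi:=\E\,\zeta_{W_i}(X)$, which does not depend on $i$.

\smallskip\noindent
1. \emph{Comparison with $\bar z_{j-1}$.} We have $C_{-i}=X^{-1}T_iW_i$, so $z(C_{-i})=\zeta_{W_i}(T_i^{-1}X)$. The law of $v_i$ is rotation invariant, so $\E\,T_i^{-1}=\alpha I_r$. Taking traces, and using $\E s_i^2=s^2$, we get
\[
\alpha=1+\frac{\E(1/s_i)-1}{r}\ \ge\ 1+\frac{1/s-1}{r}=1+\frac1{js(1+s)} .
\]
Jensen's inequality in $v_i$ gives
\begin{equation}\label{eq:one}
\bar z_{j-1}\ge\alpha\psi .
\end{equation}

\noindent
2. \emph{Comparison with $\bar z_j$.} Let $\sigma:=\sum_i(1+s_i)$. The formula for $T_i$ gives the identity
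\[
\sum_i(1+s_i)T_i=(\sigma-1)I_r .
\]
Also $\zeta_V(T_iX)\le\zeta_{V_{-i}}(T_iX)=\zeta_{W_i}(X)$. Because $z(C)=\zeta_V(X)$, the triangle inequality yields
\[
(\sigma-1)\,z(C)\le\sum_i(1+s_i)\,\zeta_{W_i}(X).
\]
By independence, the right-hand side has expectation $\psi\,\E\sigma$. For the left-hand side, $\sum_is_i^2=js^2$ gives
\[
\sigma=j(1+s)-\frac1{2s}\sum_i(s_i-s)^2 .
\]
Each $s_i^2$ has the $\mathrm{Beta}(\frac{j-r}2,\frac r2)$ law, whose fourth central moment is $O(j^{-2})$. Moreover, $|s_i-s|\le|s_i^2-s^2|/s$, and $s$ is bounded away from zero. So the last sum has second moment $O(1)$. Hence $\sigma$ has mean $j(1+s)-O(1)$ and variance $O(1)$. By Lemma~\ref{lem:conc}, the covariance of $\sigma$ and $z(C)$ is $o(r)=o(\bar z_j)$. Therefore
\begin{equation}\label{eq:two}
\psi\ \ge\ \frac{\E\sigma-1-o(1)}{\E\sigma}\,\bar z_j=\Big(1-\frac{1+o(1)}{j(1+s)}\Big)\bar z_j .
\end{equation}

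Combining \eqref{eq:one} and \eqref{eq:two}, we obtain
\[
\log\frac{\bar z_{j-1}}{\bar z_j}\ \ge\ \frac{1-s}{js(1+s)}-o(1/r)=\frac r{j^2}\,\phi'(r/j)-o(1/r).
\]
We sum over the $O(r)$ values of $j$. The main terms form a Riemann sum for $\phi(r/k)-\phi(r/k')$, with error $O(1/r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{sec:finish}

The lemmas so far give estimates only to within $o(r)$. To exclude even a single zero row, we show that a dual solution of high value almost never satisfies the constraint for a new column. Let $\tau:=\delta/40$.

\begin{lemma}\label{lem:fresh}
For each constant $K>0$, there is a $\gamma>0$ such that the following holds for large $r$. If $\Lambda$ is a fixed matrix with
\begin{equation}\label{eq:high}
\|\Lambda\|_F\le K\sqrt r\qquad\text{and}\qquad\tr\Lambda\ge(1+4\tau)\bar z_{2n},
\end{equation}
and $c\sim N(0,I_r/r)$, then $\Pr(\nu^*(\Lambda c)\le1)\le2e^{-\gamma r}$.
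\end{lemma}

\begin{proof}
Let $L:=2K^2/\tau$. Obtain $\Lambda'$ from $\Lambda$ by setting the singular values that exceed $L$ to zero. These singular values sum to at most $\|\Lambda\|_F^2/L\le\tau r/2\le\tau\bar z_{2n}$. So $\tr\Lambda'\ge(1+3\tau)\bar z_{2n}$.

The function $c\mapsto\nu^*(\Lambda'c)$ is $L$-Lipschitz. By F3, it deviates from its mean $F$ by $\tau$ or more with probability at most $2e^{-\gamma r}$, where $\gamma:=\tau^2/(2L^2)$. If $F\le1+\tau$, then $\Lambda'/(1+2\tau)\in\cD(C^{2n})$ with probability at least $1-4ne^{-\gamma r}$. This gives
\[
\bar z_{2n}\ge(1-4ne^{-\gamma r})\,\frac{1+3\tau}{1+2\tau}\,\bar z_{2n},
\]
which is impossible for large $r$. So $F>1+\tau$, and $\Pr(\nu^*(\Lambda'c)\le1)\le2e^{-\gamma r}$. Finally, $\Lambda'c$ and $(\Lambda-\Lambda')c$ are independent, so F5 gives the same bound for $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
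The pair $(P,C)$ has a density. So, almost surely, Lemma~\ref{lem:generic} applies to $(P,C_S)$ for every $S$ with $|S|\ge r$.

We begin with (ii) and (iii). There are at most $e^{r/\delta}$ column subsets. By Lemma~\ref{lem:conc} with $a:=2/\delta$, with probability tending to one,
\begin{equation}\label{eq:all}
z(C_S)=(1+o(1))\,\bar z_{|S|}\qquad\text{simultaneously for all $S$ with }|S|\ge(1+\delta)r .
\end{equation}
If $|S|=k$, then $\|H_S\|_0\le\beta(k)$, by Lemma~\ref{lem:generic}. Now let $H$ be feasible with $\|H\|_0\le\beta(k)$. Because $m>r$, the same lemma shows that $H$ has at most $k$ nonzero rows. So $\|H\|_1\ge z(C_{S'})$ for some $S'$ of size $k$. Then (ii) follows from \eqref{eq:all}, and (iii) follows from \eqref{eq:all} and Lemma~\ref{lem:mono}.

For (i), note that $\phi(r/n)-\phi(r/(2n))\ge r/(8n)\ge5\tau$. So Lemma~\ref{lem:mono} and \eqref{eq:all} give $z(C)\ge(1+4\tau)\bar z_{2n}$, with probability tending to one. Let $\Lambda_i$ be the unique dual optimum for $C_{-i}$. It is independent of $c_i$, and $\tr\Lambda_i=z(C_{-i})\ge z(C)$. Together with \eqref{eq:frob} and \eqref{eq:tail}, this shows that, for a suitable constant $K$, all of the $\Lambda_i$ satisfy \eqref{eq:high} with probability tending to one.

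Suppose that row $i$ of the minimizer is zero. Then $z(C_{-i})=z(C)$. So the dual optimum for $C$ is also optimal for $C_{-i}$, and it must be $\Lambda_i$. In particular, $\nu^*(\Lambda_ic_i)\le1$. By Lemma~\ref{lem:fresh}, applied conditionally on $C_{-i}$, the probability that this inequality holds and that $\Lambda_i$ satisfies \eqref{eq:high} is at most $2e^{-\gamma r}$. So the probability of a zero row is at most $2ne^{-\gamma r}+o(1)$. With no zero row, the minimizer has exactly $\beta(n)$ nonzeros, by Lemma~\ref{lem:generic}.
\end{proof}

\section{The 1-norm of universal minimum-rank solvers}\label{sec:norm}

We return to arbitrary matrices, and we ask how much P2 can increase the minimum 1-norm. For $C\in\R^{r\times N}$ of rank $r$, the projections onto the row space of $C$ are the matrices $(GC)^\top$ with $CG=I_r$. So the least norm of such a projection on $\ell_\infty^N$ is
\[
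\lambda(C):=\min_{CG=I_r}\ \max_j\|Gc_j\|_1 .
\]
The \emph{maximal relative projection constant} $\lambda(r,N)$ is the supremum of $\lambda(C)$ over all such $C$.

\begin{theorem}\label{thm:norm}
For all $m,n\ge r\ge1$,
\[
\sup\Big\{\frac{z_{123}(A)}{z_{13}(A)}:A\in\R^{m\times n},\ \rank A=r\Big\}=\lambda(r,\min\{m,n\}).
\]
\end{theorem}

\begin{proof}
1. ($\le$): Let $H$ satisfy P1+P3, so that $CH=P$. If $G$ attains $\lambda(C)$, then $GP=GCH$ satisfies P1+P2+P3, and $\|GCH\|_1\le\lambda(r,n)\|H\|_1$.

For the bound in terms of $m$, write $H=\hat H\Diag(w)$, where $w_j$ is the 1-norm of column $j$ of $H$, and each column of $\hat H$ has 1-norm at most one. The $r\times m$ matrix $\hat C:=C\hat H$ has rank $r$, because $\hat C\Diag(w)=P$. Let $\hat G$ attain $\lambda(\hat C)$, and put $G:=\hat H\hat G$. Then $CG=I_r$, and
\[
\|GP\|_1\le\|\hat G\hat C\Diag(w)\|_1\le\lambda(r,m)\|H\|_1 .
\]

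\noindent
2. ($\ge$): Let $N:=\min\{m,n\}$, and let $C\in\R^{r\times N}$ have rank $r$. By LP duality, there is a $w\ge0$, with $\e^\top w=1$, such that $\sum_jw_j\|Gc_j\|_1\ge\lambda(C)$ whenever $CG=I_r$. For $\epsilon>0$, let $H:=\Diag(w+\epsilon\e)$, $P:=CH$ and $A:=P^\dagger C$. By \eqref{eq:param}, we have $z_{13}(A)\le\|H\|_1=1+N\epsilon$, while $z_{123}(A)\ge\lambda(C)$. Appending zero rows or columns to $A$ changes neither value. We let $\epsilon\to0$ and take the supremum over $C$.
\end{proof}

Known values of $\lambda$ now give exact answers. For rank two and $m,n\ge3$, the worst ratio is $4/3$ \cite{CL}. By \cite{KLL}, we have $\lambda(r,2r)\le(1+\sqrt{2r-1})/2$, with equality when $\R^r$ has an equiangular tight frame of $2r$ vectors. Paley's conference matrices provide such a frame whenever $2r-1$ is a prime power congruent to $1$ modulo $4$. In particular, for $(m,n,r)=(100,50,25)$ the worst ratio is exactly $4$. The instance of this size in \cite[Tables 1 and 3]{MFL} has a ratio of about $1.07$.

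\section{Outlook}\label{sec:outlook}

Theorems~\ref{thm:worst} and~\ref{thm:norm} give the worst-case price of minimum rank, in nonzeros and in 1-norm, for all dimensions. Theorem~\ref{thm:random} reduces the asymptotic trade-off between the two, in its range of budgets, to the numbers $\bar z_k$. We have only bounded the ratios of these numbers from below, and it would be interesting to find their limits.

Theorem~\ref{thm:random} does not apply to the test matrices of \cite{MFL}, which were generated by \texttt{sprand}. For generic matrices, Lemma~\ref{lem:generic} says that any shortfall from $\beta(n)$ comes entirely from zero rows. It would be useful to know which features of non-Gaussian data produce such rows.

\end{document}
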